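\documentclass[11pt,onecolumn]{article}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\gs}{\gamma_\ast}
\allowdisplaybreaks

\begin{document}

\title{\textbf{A Critical Discount Factor for TD Learning with One Neuron:\\ Finite-Time Bounds Below It, Arbitrary Dynamics Above It}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite-time bounds for biased stochastic approximation have been proposed as a way to handle unmodified temporal-difference (TD) learning with nonlinear function approximators. This paper determines how far such bounds extend for the simplest nonlinear approximator, a single neuron $\sigma(\phi(s)^\top\theta)$ that can represent the value function exactly. Every increasing, Lipschitz, piecewise $C^1$ activation has a \emph{critical discount factor} $\gs(\sigma)$. Below it, on-policy TD(0) converges geometrically to a mean-square error of the order of the stepsize, on every finite ergodic chain and from every initialization. Above it, TD(0) is \emph{universal}: given any smooth flow that enters a ball in $\R^m$, there is a problem with $m+2$ weights on which the iterates follow that flow to any prescribed accuracy and never approach the true parameter, however small the stepsize. The leaky ReLU with slopes $a$ and $1$ has $\gs=2\sqrt a/(1+a)$, and no activation with the same slope ratio does better. The logistic, tanh and softplus activations have $\gs=0$. For these, TD(0) with five weights can be chaotic at every discount factor, on problems where regression with the same neuron converges globally.
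\end{abstract}

\section{Introduction}\label{sec:intr}

Temporal-difference (TD) learning \cite{sutton} estimates the value function of a Markov chain from a single trajectory. With linear function approximation it converges on every finite ergodic chain and for every discount factor \cite{tvr}. With a constant stepsize, its mean-square error is at most a geometrically decaying transient plus a term that vanishes with the stepsize \cite{bhandari,srikant}. With nonlinear approximation it can diverge, as the spiral example of \cite{tvr} shows. That approximator was designed to fail, so the example leaves open what happens with the building blocks used in practice.

Wang, Li and Giannakis \cite{wlg} analyze biased stochastic approximation (SA) through a multistep Lyapunov function. They list, as a main advantage, that their bound applies to unmodified TD- and Q-learning with nonlinear approximators. Their hypotheses include globally Lipschitz updates and a Lyapunov function for the mean dynamics, and they verify these for linear approximators only. This raises the question of how nonlinear an approximator can be before a bound of their form becomes false.

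We answer this question for a single neuron. To each activation $\sigma$ we attach a number $\gs(\sigma)$, which compares its tangents with its secants along cycles. Our contributions are the following.
\begin{enumerate}
\item[i)] For $\gamma<\gs$, a finite-time bound of the form considered in \cite{wlg} holds, even though the updates need not be Lipschitz or continuous.
\item[ii)] For $\gamma>\gs$, no such bound holds. TD(0) can then imitate any smooth dynamics, even when the value function is exactly representable and the weights start at zero.
\item[iii)] We give sharp upper and lower bounds on $\gs$ in terms of the slope ratio of $\sigma$. They determine $\gs$ for all convex, concave and saturating activations, and show that $\gs=1$ only in the affine case.
\end{enumerate}

Section~\ref{sec:setup} states the problem and defines $\gs$. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:rl} applies them to standard activations, $n$-step TD, and Q-learning. Earlier work is discussed in Section~\ref{sec:past}, and Section~\ref{sec:conc} concludes. The main proofs are in the Appendix.

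\textbf{Notation.} The Euclidean norm is $\|\cdot\|$, and $\B$ is the closed unit ball of $\R^m$. ``Smooth'' means $C^\infty$. Random iterates and states are written $\Theta_k$ and $S_k$.

\section{Background and problem set-up}\label{sec:setup}

Fix a discount factor $\gamma\in(0,1)$. An \emph{instance} consists of a finite, irreducible and aperiodic Markov chain $\{S_k\}$, rewards $R(s)$, and features $\phi(s)$ that span $\R^d$. The chain has transition matrix $P$ and stationary distribution $\mu$. The value function $V=(I-\gamma P)^{-1}R$ is approximated by
\[
V_\theta(s)=\sigma\big(\phi(s)^\top\theta\big).
\]
The instance is \emph{realizable} if $V=V_{\theta^\ast}$ for some $\theta^\ast$.

\begin{assumption}\label{as:act}
The activation $\sigma:\R\to\R$ is continuous and piecewise $C^1$ with finitely many kinks. Its right derivative $\sigma'$ is positive, is bounded away from zero on bounded sets, and satisfies $\sup\sigma'=1$. We write $a:=\inf\sigma'\in[0,1]$.
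\end{assumption}

This assumption is in force throughout. Any finite value of $\sup\sigma'$ can be normalized to $1$ by rescaling the rewards and the stepsize. Similarly, rescaling the features only rescales $\theta$ and the stepsize.

The unmodified TD(0) algorithm with stepsize $\epsilon>0$ is
\begin{equation}\label{eq:td}
\Theta_{k+1}=\Theta_k+\epsilon\big[R(S_k)+\gamma V_{\Theta_k}(S_{k+1})-V_{\Theta_k}(S_k)\big]\,\sigma'\big(\phi(S_k)^\top\Theta_k\big)\phi(S_k).
\end{equation}
Averaging the update direction over stationary transitions gives the mean field $\bar f$ and the mean ordinary differential equation (ODE) $\dot\theta=\bar f(\theta)$.

\begin{remark}\label{rmk:wlg}
The hypotheses of \cite{wlg} essentially exclude non-affine neurons. Their Assumption~2 forces $\|\bar f(\theta)\|\ge c\|\theta-\theta^\ast\|$ for some $c>0$, which fails if $\sigma$ is bounded. Their Assumption~1 requires globally Lipschitz updates. This fails for unbounded non-affine $\sigma$ as soon as some transition $s\to s'$ joins linearly independent features: compare two values of $\phi(s)^\top\theta$ at which $\sigma'$ differs, and let $|V_\theta(s')|\to\infty$. A positive result therefore needs a separate argument.
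\end{remark}

Consider the set of tangent and secant increments of $\sigma$,
\begin{equation}\label{eq:pairs}
\mathcal{R}:=\Big\{(p,q)=\big(\sigma'(x)(x-y),\ \sigma(x)-\sigma(y)\big):\ x,y\in\R\Big\}.
\end{equation}
It contains $(0,0)$. In every pair, $p$ and $q$ have the same sign, and
\begin{equation}\label{eq:sector}
a|p|\le|q|,\qquad a|q|\le|p|.
\end{equation}
The \emph{critical discount factor} $\gs=\gs(\sigma)$ is the largest number in $[0,1]$ such that
\begin{equation}\label{eq:crit}
\gs\sum_{i=1}^np_iq_{i+1}\le\sum_{i=1}^np_iq_i
\end{equation}
for all $n\ge1$ and all $(p_1,q_1),\dots,(p_n,q_n)\in\mathcal R$, where $q_{n+1}:=q_1$.

\section{Non-asymptotic bounds and their limits}\label{sec:main}

We first locate $\gs$. The following result is proved in Appendix~\ref{pf:prop}.

\begin{proposition}\label{prop:crit}
Every activation satisfies
\begin{equation}\label{eq:sandwich}
\frac{2a}{1+a^2}\le\gs(\sigma)\le\frac{2\sqrt a}{1+a}.
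\end{equation}
The upper bound is attained whenever $\sigma$ is convex or concave. For $0<a<1$, the lower bound is attained by the activation with slope $1$ on $[-1,1)$ and slope $a$ elsewhere. In particular, $\gs=0$ if and only if $a=0$, and $\gs=1$ if and only if $\sigma$ is affine.
\end{proposition}

Inequality \eqref{eq:crit} is a relaxed form of cyclic monotonicity. As in Rockafellar's theorem \cite{rock}, it is certified by a convex potential.

\begin{lemma}\label{le:pot}
Let $\gamma<\gs$ and $\Delta:=1-\gamma/\gs$. There is a convex function $\Psi$ with $0\le\Psi(r)\le r^2/a$ such that
\begin{equation}\label{eq:pot}
p(\gamma r-q)\le-\Delta\,pq+\Psi(r)-\Psi(q),\qquad\forall\,(p,q)\in\mathcal R,\ r\in\R.
\end{equation}
\end{lemma}

Along a trajectory of \eqref{eq:td}, $q$ is the prediction error at the current state and $r$ is the error at the next one, so the potential nearly telescopes. We subtract it from the squared parameter error and then look $T$ steps ahead, as in \cite{wlg}. Let $\lambda>0$ be the least eigenvalue of $\E_\mu[\phi\phi^\top]$. By ergodicity there is an integer $T\ge1$ with
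\begin{equation}\label{eq:T}
\frac1T\sum_{j=0}^{T-1}\E\big[\phi(S_j)\phi(S_j)^\top\,\big|\,S_0=s\big]\succeq\frac\lambda2I,\qquad\forall s.
\end{equation}

\begin{theorem}\label{th:below}
Let $\gamma<\gs(\sigma)$. Consider an instance with $\|\phi(s)\|\le1$ for all $s$, and with $|R(s)+\gamma V(s')-V(s)|\le\nu$ on all transitions. Let $\theta^\ast$ satisfy $\max_s|V_{\theta^\ast}(s)-V(s)|\le\eta$. If $\epsilon\le\min\{\Delta a^3\lambda/4000,\ 1/(4T^2)\}$, then for every $\Theta_0$, every initial distribution, and every $k\ge0$,
\begin{equation}\label{eq:below}
\E\|\Theta_k-\theta^\ast\|^2\le32\,e^{-\epsilon\Delta a^2\lambda k/8}\,\|\Theta_0-\theta^\ast\|^2+\frac{C}{\Delta a^3\lambda}\Big(\epsilon\nu^2+\frac{\eta^2}{\Delta}\Big),
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

Lemma~\ref{le:pot} and Theorem~\ref{th:below} are proved in Appendix~\ref{pf:below}. On realizable instances we may take $\eta=0$, and \eqref{eq:below} has the form sought in \cite{wlg}. It needs no projection, it holds from the first iteration, and its steady-state term is $O(\epsilon)$ with a constant independent of $T$.

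We now turn to the other side of the threshold. A \emph{target} is a smooth vector field $Y$ on $\R^m$, $m\ge1$, with $z^\top Y(z)<0$ for $\|z\|=1$. Its flow $\mathcal Y_\tau$ maps $\B$ into itself for $\tau\ge0$. Every smooth field agrees with some target on the ball of radius $1/2$.

\begin{theorem}\label{th:above}
Let $\gs(\sigma)<\gamma<1$, let $Y$ be a target, and let $\delta,H>0$. There are a realizable instance with $d=m+2$, a state $s_0$, and constants $c,\epsilon_0>0$ with the following properties. For every $\epsilon\le\epsilon_0$, every $\|\Theta_0\|\le1/2$, and every initial distribution, almost surely:
\begin{enumerate}
\item[i)] $\|\Theta_k-\theta^\ast\|\ge1$ for all $k\ge0$.
\item[ii)] Let $Z_j$ be the last $m$ coordinates of the iterate when the chain leaves $s_0$ for the $j$-th time. Then $Z_j\in\B$ and
\begin{equation}\label{eq:shadow}
\big\|Z_{j+i}-\mathcal Y_{c\epsilon i}(Z_j)\big\|\le\delta,\qquad\forall j\ge1,\quad 0\le i\le H/(c\epsilon).
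\end{equation}
\end{enumerate}
If $\sigma$ is smooth, the instance can be chosen so that, in addition:
\begin{enumerate}
\item[iii)] The mean ODE has a forward invariant, normally attracting manifold that is a graph over $z\in\B$. On it, $\dot z=c'\widetilde Y(z)$, where $c'>0$ and $\|\widetilde Y-Y\|_{C^1(\B)}\le\delta$.
\end{enumerate}
\end{theorem}

Part i) rules out every bound that tends to zero as $k\to\infty$ and then $\epsilon\to0$. Theorem~\ref{th:below} thus cannot be extended to any $\gamma>\gs$, for any activation.

The proof, in Appendix~\ref{pf:above}, runs three groups of weights at three speeds. The fastest weight learns its true value and then acts as a bias. The second is caught at a false equilibrium, which exists because \eqref{eq:crit} fails at $\gamma$. Since that weight is wrong, the other $m$ weights face prediction errors that we can choose freely. A duality argument shows that the resulting TD fields are dense among all vector fields.

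Only the second step uses $\gamma>\gs$. If realizability is dropped, that step is unnecessary and the threshold disappears.

\begin{corollary}\label{co:agn}
Let $\sigma$ be non-affine and let $\gamma\in(0,1)$ be arbitrary. For every target and all $\delta,H>0$, part ii) of Theorem~\ref{th:above} holds for some instance with $d=m+1$, not necessarily realizable.
\end{corollary}

\section{Applications to approximate reinforcement learning}\label{sec:rl}

\subsection{TD learning with standard activations}

Proposition~\ref{prop:crit} gives the following values.
\begin{center}
\begin{tabular}{lc}
\toprule
Activation & $\gs$\\
\midrule
Affine & $1$\\
Leaky ReLU $\max\{x,ax\}$; leaky softplus $ax+(1-a)\log(1+e^x)$ & $2\sqrt a/(1+a)$\\
Leaky hard tanh & $2a/(1+a^2)$\\
Logistic, tanh, softplus, ELU & $0$\\
\bottomrule
\end{tabular}
\end{center}
At $\gamma=0.99$, for example, the critical slope of the leaky ReLU is about $0.753$.

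A small example shows where the leaky ReLU threshold comes from. Let two states alternate, and use one weight $t$ with frozen biases: $V_t(1)=\sigma(t-1)$ and $V_t(2)=\sigma(\sqrt a\,t)$, with true parameter $t=0$. For $t\ge1$, the two update directions add up to
\[
\gamma\sqrt a(1+a)-2a-\big(1+a-2\gamma\sqrt a\big)(t-1).
\]
This has a stable zero at some $t>1$ exactly when $\gamma>2\sqrt a/(1+a)$.

Hyperbolic periodic orbits and hyperbolic sets of a flow persist under $C^1$-small perturbations \cite[Section 18.2]{kh}. By part iii) of Theorem~\ref{th:above}, a smooth neuron with $\gamma>\gs$ therefore has realizable instances whose mean ODE has an attracting limit cycle ($d=4$) or a suspended Smale horseshoe ($d=5$). For the logistic, tanh and softplus neurons this happens at every $\gamma\in(0,1)$.

\begin{remark}
These failures are caused by bootstrapping. On any realizable instance, the gradient flow of the regression loss $\frac12\E_\mu(V_\theta-V)^2$ satisfies $\frac{d}{d\tau}\|\theta-\theta^\ast\|^2=-2\E_\mu[pq]$, where $(p,q)$ is the pair of $(x,y)=(\phi^\top\theta,\phi^\top\theta^\ast)$. On bounded sets, $\E_\mu[pq]$ is at least a positive multiple of $\|\theta-\theta^\ast\|^2$, so regression converges globally. Sampling the transitions independently from their stationary law does not remove the behavior in part iii), since it leaves the mean ODE unchanged.
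\end{remark}

\subsection{Multistep bootstrapping}

Consider $n$-step TD with one update every $n$ transitions. It uses \eqref{eq:td} at the state $S_{nk}$, with $R(S_k)+\gamma V_{\Theta_k}(S_{k+1})$ replaced by $\sum_{j<n}\gamma^jR(S_{nk+j})+\gamma^nV_{\Theta_k}(S_{nk+n})$.

\begin{corollary}\label{co:nstep}
If $\gamma^n<\gs$, then Theorem~\ref{th:below} holds for $n$-step TD, with $\Delta$, $T$ and $\nu$ defined from $\gamma^n$, $P^n$ and the $n$-step return. If $\gamma^n>\gs$, then parts i) and ii) of Theorem~\ref{th:above} hold for it.
\end{corollary}

Both corollaries are proved at the end of Appendix~\ref{pf:above}. For a leaky ReLU with $a=0.01$ at $\gamma=0.99$, the shortest look-ahead that works on all realizable instances is $n=162$. For the logistic neuron, no finite look-ahead works.

\subsection{Q-learning}

With a single action, Q-learning is TD(0). The inequality imposed on the sampling policy in \cite[Assumption 4]{wlg} then holds automatically, because its left-hand side is $-(1-\gamma^2)\E_\mu(\phi^\top\theta)^2$. By Theorem~\ref{th:above}, that inequality cannot yield a finite-time bound for Q-learning with a neuron when $\gamma>\gs$, even on realizable instances.

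\section{Comparison to past work}\label{sec:past}

The closest negative results are the spiral of Tsitsiklis and Van Roy \cite{tvr} and its extension to general irreversible chains by Brandfonbrener and Bruna \cite{bb}. Both design an approximator to fit the chain and obtain divergence. In Theorem~\ref{th:above} the activation is given in advance, the value function is representable, and every smooth flow is obtained. Some irreversibility is necessary for this, since Ollivier \cite{ollivier} showed that the mean field is a gradient on reversible chains.

On the positive side, \cite{bb} shows that the mean ODE is attracted to a bounded set of value functions for homogeneous approximators. It also proves convergence for overparametrized approximators that are well conditioned relative to the irreversibility of the chain. Guarantees for neural TD \cite{cai,agazzi,cayci,tian} rely on large width or lazy scaling, and often on projection. Gradient TD methods \cite{maei} change the update. General finite-time results for nonlinear SA, such as \cite{wlg,chen} and those surveyed in \cite{survey}, assume a stability condition on the mean field. Theorems~\ref{th:below} and~\ref{th:above} decide when stability holds for a neuron. We know of no earlier sharp discount threshold or universality theorem for this model.

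Several ingredients are borrowed. Regression with one monotone neuron is studied in \cite{ys,frei}, and without realizability it can have exponentially many local minima \cite{auer}. Pathwise analysis of linear TD methods goes back to \cite{sw}. The lower bounds on $\gs$ use the Diaz--Metcalf argument for the Kantorovich inequality \cite{dm}. Our density lemma adapts the Hahn--Banach and differentiation arguments of universal approximation \cite{cybenko,leshno}. The additional difficulty is that TD fields can only be combined with positive weights, and each carries a dissipative term that must be cancelled. Universality theorems of a similar kind are known for competing species \cite{smale} and for learning in games \cite{afp}.

\section{Conclusions}\label{sec:conc}

For TD(0) with one neuron on realizable problems, finite-time bounds of the form proposed in \cite{wlg} hold for $\gamma<\gs(\sigma)$ and fail for $\gamma>\gs(\sigma)$. Above the threshold the algorithm can imitate any smooth dynamics. We have not treated the boundary case $\gamma=\gs$. The proof of Theorem~\ref{th:above} is also not quantitative: it gives no bound on the number of states or on the constants $c$ and $\epsilon_0$. Such bounds, and the threshold for Q-learning with several actions, remain open.

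\appendix

\section{Proof of Proposition \ref{prop:crit}}\label{pf:prop}

\emph{Lower bound.} By \eqref{eq:sector}, $(q-ap)(p-aq)\ge0$, that is, $a(p^2+q^2)\le(1+a^2)pq$. On any cycle,
\[
2a\sum_ip_iq_{i+1}\le a\sum_i(p_i^2+q_i^2)\le(1+a^2)\sum_ip_iq_i .
\]
For the activation with slope $1$ on $[-1,1)$ and $a$ elsewhere, the points $(x,y)=(-1,-2)$ and $(1,0)$ give the pairs $(1,a)$ and $(a,1)$. This two-cycle attains equality.

\medskip\noindent
\emph{Convex or concave activations.} Here all pairs of one sign satisfy $|q|\le|p|$, and all pairs of the other sign satisfy $|p|\le|q|$. Put $(A,B)=(ap^2,q^2)$ for the first sign and $(A,B)=(p^2,aq^2)$ for the second. The inequalities $(q-ap)(p-q)\ge0$ and $(p-aq)(q-p)\ge0$, respectively, give $A+B\le(1+a)pq$.

Moreover, $2\sqrt a\,p_iq_{i+1}\le A_i+B_{i+1}$. This is the AM--GM inequality when the two pairs have the same sign, and it is trivial otherwise. Summing over a cycle gives $\gs\ge2\sqrt a/(1+a)$.

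\medskip\noindent
\emph{Upper bound for $a>0$.} Let $D(L):=\sigma(0)-\sigma(-L)$, so that $D(L)/L\in[a,1]$. Take points $x_1,x_2$ with slopes $\alpha_1\ge\alpha_2$, and put $K=\sqrt{\alpha_1/\alpha_2}$. Let $L\to\infty$ along a sequence on which $D(L)/L$ tends to its lower limit $s_1$ and $D(KL)/(KL)$ tends to some $s_2\ge s_1$.

The pairs of $(x_1,-L)$ and $(x_2,-KL)$, divided by $L$, tend to $(\alpha_1,s_1)$ and $(K\alpha_2,Ks_2)$. This two-cycle gives
\[
\gs\le\frac{\sqrt{\alpha_1\alpha_2}\,(s_1+s_2)}{\alpha_1s_2+\alpha_2s_1}\le\frac{2\sqrt{\alpha_1\alpha_2}}{\alpha_1+\alpha_2},
\]
where the last step uses $(\alpha_1-\alpha_2)(s_2-s_1)\ge0$. Now let $\alpha_1\to1$ and $\alpha_2\to a$.

\medskip\noindent
\emph{Upper bound for $a=0$.} Suppose that $\gs>0$. A cycle made of two nonzero pairs of the same sign, followed by $(0,0)$, gives
\begin{equation}\label{eq:three}
\gs\le\frac{q_1}{q_2}+\frac{p_2}{p_1}.
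\end{equation}
Given any nonzero $(p_2,q_2)$, take for $(p_1,q_1)$ the pair of $(0,-\gs q_2/2)$. Then $q_1/q_2\le\gs/2$ and $p_1=\sigma'(0)\gs q_2/2$. Hence $p_2/q_2\ge\beta:=\sigma'(0)\gs^2/4$.

For the pair of $(-L,0)$ this reads $LD'(L)\ge\beta D(L)$, for almost every $L>0$. It follows that $D(KL)\ge K^\beta D(L)$ for $K\ge1$, and in particular $D(L)\to\infty$.

Apply \eqref{eq:three} to the pairs of $(0,-L)$ and $(x,-KL)$, and let $L\to\infty$. This gives $\gs\le K^{-\beta}+K\sigma'(x)/\sigma'(0)$. Taking the infimum over $x$ and then letting $K\to\infty$ gives $\gs=0$, a contradiction. \qed

\section{Proofs of Lemma \ref{le:pot} and Theorem \ref{th:below}}\label{pf:below}

Since $\gs>\gamma>0$, Proposition~\ref{prop:crit} gives $a>0$.

\begin{proof}[Proof of Lemma \ref{le:pot}]
Define
\[
\Psi_0(r):=\sup\Big\{\sum_{i=1}^np_i(\gs q_{i+1}-q_i):\ n\ge1,\ (p_i,q_i)\in\mathcal R\text{ for }i\le n,\ q_{n+1}=r\Big\}.
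\]
This is a supremum of affine functions of $r$, one of which is zero. So $\Psi_0$ is convex and nonnegative. Closing a sequence into a cycle with the pair $(0,0)$ and using \eqref{eq:crit} shows that $\Psi_0(0)=0$. Appending a pair $(p,q)$ to a sequence shows that
\begin{equation}\label{eq:psi0}
\Psi_0(r)\ge\Psi_0(q)+p(\gs r-q).
\end{equation}
With $r=0$, this gives $\Psi_0(q)\le pq\le q^2/a$. Every real $q$ occurs in some pair, because $\sigma$ is onto. Multiplying \eqref{eq:psi0} by $\gamma/\gs$ proves the lemma with $\Psi=(\gamma/\gs)\Psi_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:below}]
Put $h_k=\Theta_k-\theta^\ast$, $\phi_k=\phi(S_k)$ and $D_k=\|h_k\|+\nu+\eta$. Let $\mathcal F_k$ be generated by $S_0,\dots,S_k$. Let $(p_k,q_k)$ be the pair of $(\phi_k^\top\Theta_k,\phi_k^\top\theta^\ast)$, which is $\mathcal F_k$-measurable, and let $r_k=V_{\Theta_k}(S_{k+1})-V_{\theta^\ast}(S_{k+1})$.

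The bracket in \eqref{eq:td} equals $\gamma r_k-q_k+\zeta_k+\beta_k$, where
\[
\zeta_k:=R(S_k)+\gamma V(S_{k+1})-V(S_k),\qquad\E[\zeta_k|\mathcal F_k]=0,\qquad|\beta_k|\le2\eta.
\]
Its absolute value is at most $2D_k$. Hence $\|h_{k+1}-h_k\|\le2\epsilon D_k$ and
\begin{equation}\label{eq:sq}
\|h_{k+1}\|^2\le\|h_k\|^2+2\epsilon p_k(\gamma r_k-q_k+\zeta_k+\beta_k)+4\epsilon^2D_k^2 .
\end{equation}

\emph{One step.} By convexity and its quadratic bound, $\Psi$ is $(4L/a)$-Lipschitz on $[-L,L]$. Both $r_k$ and $q_{k+1}$ lie in $[-2D_k,2D_k]$, and they differ by at most $2\epsilon D_k$. Therefore
\[
\Psi(r_k)\le\Psi(q_{k+1})+16\epsilon D_k^2/a .
\]
Since $p_k^2\le p_kq_k/a$, we also have $|p_k\beta_k|\le\Delta p_kq_k/2+2\eta^2/(a\Delta)$. Finally, $p_kq_k\ge a^2(\phi_k^\top h_k)^2$.

Define $U_k:=\|h_k\|^2-2\epsilon\Psi(q_k)$. As $\epsilon\le a/4$, we have $\|h_k\|^2/2\le U_k\le\|h_k\|^2$. Inserting \eqref{eq:pot} and the last three estimates into \eqref{eq:sq} yields
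\begin{equation}\label{eq:one}
U_{k+1}-U_k\le-\epsilon\Delta a^2(\phi_k^\top h_k)^2+2\epsilon p_k\zeta_k+\frac{36\epsilon^2}{a}D_k^2+\frac{4\epsilon\eta^2}{a\Delta}.
\end{equation}

\emph{$T$ steps.} Since $\epsilon T\le1/4$, for $0\le j\le T$ we have
\begin{equation}\label{eq:move}
D_{k+j}\le(1+2\epsilon)^jD_k\le2D_k,\qquad\|h_{k+j}-h_k\|\le4\epsilon TD_k .
\end{equation}
Thus $(\phi_{k+j}^\top h_{k+j})^2\ge\frac12(\phi_{k+j}^\top h_k)^2-16\epsilon^2T^2D_k^2$. Sum \eqref{eq:one} over $T$ steps, and use \eqref{eq:T} and $\epsilon T^2\le1/4$. With $\omega:=\Delta a^2\lambda/8$, this gives
\[
\E[U_{k+T}-U_k|\mathcal F_k]\le\epsilon T\Big(-2\omega\|h_k\|^2+\frac{148\epsilon}{a}D_k^2+\frac{4\eta^2}{a\Delta}\Big).
\]
Now $D_k^2\le3(\|h_k\|^2+\nu^2+\eta^2)$ and $444\epsilon/a\le\omega\le1$. Hence
\[
\E U_{k+T}\le(1-\epsilon T\omega)\E U_k+\epsilon T\omega M,\qquad M:=\frac1\omega\Big(\frac{444\epsilon\nu^2}{a}+\frac{5\eta^2}{a\Delta}\Big),
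\]
and so $\E U_{nT}\le e^{-\epsilon\omega nT}\|h_0\|^2+M$.

For $nT\le k<(n+1)T$, \eqref{eq:move} gives
\[
\|h_k\|^2\le8\|h_{nT}\|^2+64\epsilon^2T^2(\nu^2+\eta^2)\le16U_{nT}+M .
\]
Since $e^{\epsilon\omega T}\le2$, we conclude that $\E\|h_k\|^2\le32e^{-\epsilon\omega k}\|h_0\|^2+17M$. This is \eqref{eq:below}.
\end{proof}

\section{Proof of Theorem \ref{th:above}}\label{pf:above}

Write $\theta=(b,t,z)\in\R\times\R\times\R^m$, and denote the corresponding components of a vector field $F$ by $F^b,F^t,F^z$. For a number $\ell\ge4$ to be fixed by Lemma~\ref{le:trap}, set $\theta^\ast=(1,-\ell,0)$. We parametrize features by $(y,w,\psi)\in\R\times\R\times\R^m$ as
\begin{equation}\label{eq:param}
\phi=(y+\ell w,\ w,\ \psi),\qquad\text{so that}\qquad\phi^\top\theta^\ast=y,\qquad\phi^\top\theta=by+(\ell b+t)w+\psi^\top z .
\end{equation}
Define
\[
u_\phi(\theta):=\sigma(\phi^\top\theta)-\sigma(\phi^\top\theta^\ast),\qquad f(\theta;\phi,\phi'):=\big[\gamma u_{\phi'}(\theta)-u_\phi(\theta)\big]\sigma'(\phi^\top\theta)\,\phi .
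\]

A \emph{word} is a finite sequence of features $\phi_1,\dots,\phi_n$, called its letters. Its \emph{field} is $\sum_{i=1}^nf(\theta;\phi_i,\phi_{i+1})$, where $\phi_{n+1}:=0$. We concatenate words by placing a zero letter between them. Concatenation adds their fields.

Each word defines a chain on $\{s_0,1,\dots,n\}$. State $s_0$ has feature $0$, and it stays put or moves to $1$ with probability $1/2$ each. State $i$ has feature $\phi_i$, and the moves $1\to2\to\dots\to n\to s_0$ are deterministic. This chain is irreducible and aperiodic.

We choose the rewards $R=(I-\gamma P)V_{\theta^\ast}$, so that $V=V_{\theta^\ast}$. Then \eqref{eq:td} does nothing at $s_0$, and at state $i$ it adds $\epsilon f(\Theta_k;\phi_i,\phi_{i+1})$. The states $1,\dots,n$ have equal stationary mass, so $\bar f$ is a positive multiple of the field of the word. A passage through $1,\dots,n$ is called a \emph{lap}.

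In a \emph{smoothed word}, the $y_i$ and $\psi_i$ are fixed, while the $w_i$ are independent random variables with smooth, compactly supported densities. Its field is the expectation of the field above. On the half-space $\mathcal H=\{\ell b+t>0\}$, each $\phi_i^\top\theta$ has a density that depends smoothly on $\theta$. The field is therefore smooth on $\mathcal H$, where it equals
\begin{equation}\label{eq:smooth}
\sum_{i=1}^n\Big(\gamma\,\E[u_{\phi_{i+1}}]\,\nabla\E[u_{\phi_i}]-\tfrac12\nabla\E[u_{\phi_i}^2]\Big).
\end{equation}
Let $\mathcal C$ be the convex cone generated by these fields. Let $\mathcal C_0$ be the subcone generated by smoothed words in which every $\psi_i=0$. Fields in $\mathcal C_0$ do not depend on $z$ and have no $z$-component.

We use three lemmas, proved in Appendices \ref{pf:trap}--\ref{pf:disc}. Note that $\gs<1$ implies that $\sigma$ is non-affine.

\begin{lemma}\label{le:trap}
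If $\gamma>\gs$, there are $\ell\ge4$ and $G\in\mathcal C_0$ such that $G^t(1,0)=0$ and $\partial_tG^t(1,t)<0$ for $|t|\le2$.
\end{lemma}

\begin{lemma}\label{le:dense}
If $\sigma$ is non-affine, then for all $\gamma\in(0,1)$ and $\ell\ge4$, the maps $z\mapsto F^z(1,0,z)$ with $F\in\mathcal C$ are dense in $C^1(\B;\R^m)$.
\end{lemma}

\begin{lemma}\label{le:disc}
Let $F\in\mathcal C$, let $\mathcal K\subset\mathcal H$ be compact, and let $\delta'>0$. There are a word $\phi_1,\dots,\phi_n$ and constants $c,\rho>0$ such that
\begin{equation}\label{eq:disc}
\Big\|\frac1c\sum_{i=1}^nf(\theta_i;\phi_i,\phi_{i+1})-F(\theta)\Big\|\le\delta'\quad\text{whenever }\theta\in\mathcal K\text{ and }\max_i\|\theta_i-\theta\|\le\rho .
\end{equation}
If $F\in\mathcal C_0$, all letters have $\psi=0$. If $\sigma$ is smooth, the field of the word divided by $c$ is also within $\delta'$ of $F$ in $C^1(\mathcal K)$.
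\end{lemma}

\noindent\emph{Construction.} Fix $\delta_1\in(0,\min\{\delta,1/4\})$ so small that $z^\top Y(z)\le-2\delta_1$ near the unit sphere and
\begin{equation}\label{eq:delta1}
(H+1)\,e^{H\operatorname{Lip}(Y|_\B)}\,\delta_1\le\delta/2 .
\end{equation}
Take $\ell$ and $G$ from Lemma~\ref{le:trap}. By Lemma~\ref{le:dense} and continuity, there are $F\in\mathcal C$ and $\rho_2\in(0,1/4)$ such that
\begin{equation}\label{eq:Fgood}
\|F^z(b,t,\cdot)-Y\|_{C^1(\B)}<\delta_1\qquad\text{for }|b-1|\le\rho_2,\ |t|\le\rho_2 .
\end{equation}
Next choose $\rho_1\in(0,\rho_2]$ such that
\begin{equation}\label{eq:Ggood}
t\,G^t(b,t)<0\qquad\text{for }|b-1|\le\rho_1,\ \rho_2/2\le|t|\le2 .
\end{equation}
The set $\mathcal K=\{|b-1|\le\rho_1,\ |t|\le2\}\times\B$ lies in $\mathcal H$. Apply Lemma~\ref{le:disc} on $\mathcal K$ to $G$ and to $F$, obtaining words $\mathsf W_2$ and $\mathsf W_3$. We take $\delta'$ small enough that the approximations \eqref{eq:disc} still satisfy \eqref{eq:Ggood} and the uniform bound in \eqref{eq:Fgood}. For smooth $\sigma$, we also preserve the $C^1$ bound in \eqref{eq:Fgood} and the sign of $\partial_tG^t(1,t)$. Let $c$ be the constant that the lemma attaches to $\mathsf W_3$.

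Let $\mathsf W_1$ be the word with the single letter $(1,0,0)$. Its field has only a $b$-component, equal to $-(\sigma(b)-\sigma(1))\sigma'(b)$. Our instance is defined by the concatenation of
\[
N_1N_2\text{ copies of }\mathsf W_1,\qquad N_2\text{ copies of }\mathsf W_2,\qquad\text{one copy of }\mathsf W_3 .
\]
We choose $N_1$ large, then $N_2$ large, and finally $\epsilon_0$ small.

The features span $\R^{m+2}$. Indeed, $\mathsf W_1$ supplies the first coordinate vector, and $\mathsf W_2$ has a letter with $w\ne0$ and $\psi=0$. If a unit vector $z$ were orthogonal to every $\psi$ in $\mathsf W_3$, it would be orthogonal to the $z$-component of the field of $\mathsf W_3$. This contradicts \eqref{eq:Fgood} and $z^\top Y(z)\le-2\delta_1$.

\medskip\noindent\emph{One lap.} Consider a lap that starts at $(b,t,z)\in[-2,2]^2\times\B$ and ends at $(b^+,t^+,z^+)$. The updates are bounded on bounded sets. So for small $\epsilon_0$, the iterate moves during the lap by less than $\rho_1/4$ and less than the radii $\rho$ of Lemma~\ref{le:disc}.

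Only $\mathsf W_3$ moves $z$, and only $\mathsf W_2$ and $\mathsf W_3$ move $t$. Hence there are constants $c_1,c_2,C_1>0$, independent of $N_1$, $N_2$ and $\epsilon$, such that
\begin{align}
&|t^+-t|\le C_1\epsilon N_2,\qquad\|z^+-z\|\le C_1\epsilon,\label{eq:l1}\\
&\operatorname{sgn}(b-1)\,(b^+-b)\le-\epsilon N_2(c_1N_1-C_1)&&\text{if }|b-1|\ge\rho_1/2,\label{eq:l2}\\
&\operatorname{sgn}(t)\,(t^+-t)\le-\epsilon(c_2N_2-C_1)&&\text{if }|b-1|\le\rho_1,\ |t|\ge\rho_2/2,\label{eq:l3}\\
&\|z^+-z-c\epsilon Y(z)\|\le c\epsilon\delta_1&&\text{if }|b-1|\le\rho_1,\ |t|\le\rho_2.\label{eq:l4}
\end{align}

\medskip\noindent\emph{Parts i) and ii).} Before the first full lap the iterate moves by $O(\epsilon)$, so we may assume that this lap starts at a point of norm at most $3/4$.

By \eqref{eq:l2}, the inequality $|b-1|\le\rho_1$ holds after $O(1/(\epsilon N_1N_2))$ laps. It then persists, since a lap moves $b$ by less than $\rho_1/4$, and toward $1$ whenever $|b-1|\ge\rho_1/2$. During these laps $t$ moves by $O(1/N_1)$, by \eqref{eq:l1}. For large $N_1$ it therefore stays in $[-2,2]$. In the same way, \eqref{eq:l3} shows that $|t|\le\rho_2$ holds after a further $O(1/(\epsilon N_2))$ laps, and persists.

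Over both stages together, the total movement of $z$ is $O(1/N_2)$. So is the sum of the defects $\|z^+-z-c\epsilon Y(z)\|$. We choose $N_2$ so that both are at most $\delta_1$. In particular, $z$ stays in $\B$.

From then on \eqref{eq:l4} applies to every lap. Near the unit sphere it gives
\[
\|z^+\|^2\le\|z\|^2-2c\epsilon\delta_1+C_1^2\epsilon^2\le\|z\|^2,
\]
and elsewhere in $\B$ a step of length $C_1\epsilon$ cannot leave $\B$. By induction, every lap starts in $[-2,2]^2\times\B$. Thus $t\ge-3$ at all times, while the $t$-coordinate of $\theta^\ast$ is $-\ell\le-4$. This proves i).

The sequence $Z_j$ is an Euler scheme for $Y$ with step $c\epsilon$. Its defects sum to at most $(H+1)\delta_1$ over any $H/(c\epsilon)$ consecutive laps. The discrete Gronwall inequality and \eqref{eq:delta1} bound the left side of \eqref{eq:shadow} by $\delta/2+O(\epsilon)$. This proves ii).

\medskip\noindent\emph{Part iii).} We use the following case of Fenichel's theorem \cite{fenichel}, \cite[Theorems 1--3]{jones}. Consider a smooth system
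\[
\dot v=g(v)+\alpha g_1(v,z),\qquad\dot z=\alpha g_2(v,z),
\]
where $g(v_0)=0$ and $Dg(v_0)$ is Hurwitz. For small $\alpha>0$, it has a locally invariant, normally attracting graph $v=h_\alpha(z)$ over $\B$, and $h_\alpha\to v_0$ in $C^1(\B)$ as $\alpha\to0$.

Let $F_i$ be the field of $\mathsf W_i$. The mean field is a positive multiple of $N_1F_1+F_2+F_3/N_2$. It has the form above with $v=(b,t)$, $g=N_1F_1+F_2$ and $\alpha=1/N_2$.

The function $F_2^t(1,\cdot)$ has a zero $t_0\in(-\rho_2/2,\rho_2/2)$, with derivative $-\beta<0$ there. Apply the implicit function theorem to the equations $F_1^b+F_2^b/N_1=0$ and $F_2^t=0$. This gives a zero $v_0$ of $g$ that tends to $(1,t_0)$ as $N_1\to\infty$. At this zero,
\[
\operatorname{tr}Dg(v_0)=-N_1\sigma'(1)^2+o(N_1),\qquad\det Dg(v_0)=N_1\sigma'(1)^2\beta+o(N_1).
\]
So $Dg(v_0)$ is Hurwitz for large $N_1$.

On Fenichel's graph, $\dot z$ is a positive multiple of $\widetilde Y(z):=F_3^z(h_\alpha(z),z)/c$. As $N_2\to\infty$, this converges in $C^1(\B)$ to $F_3^z(v_0,\cdot)/c$, whose distance from $Y$ is less than $\delta_1$. For large $N_2$, the field $\widetilde Y$ is thus within $\delta_1$ of $Y$ and points inward on the unit sphere. The graph is then forward invariant. \qed

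\begin{proof}[Proof of Corollary \ref{co:agn}]
Take $\ell=4$ and $N_2=1$, and omit $\mathsf W_2$. Delete the second coordinate of every feature, keeping the rewards. The resulting recursion is the one above with $t$ frozen at $0$. Estimates \eqref{eq:l1}, \eqref{eq:l2} and \eqref{eq:l4} still hold. The initial stage lasts $O(1/(\epsilon N_1))$ laps, so the proof of ii) applies for large $N_1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:nstep}]
The proof of Theorem~\ref{th:below} uses the rewards only through the bounded martingale differences $\zeta_k$. It applies unchanged to the chain $P^n$ with discount $\gamma^n$, when $\mathcal F_k$ is generated by $S_0,\dots,S_{nk}$.

For the converse, build the word above for the discount $\gamma^n$ and append a zero letter. Replace each letter by $n$ consecutive states with that feature, and set $R=(I-\gamma P)V_{\theta^\ast}$. In each lap, exactly one update starts in each block of $n$ states. An update that starts at a nonzero feature sees only deterministic transitions and ends in the next block. A lap therefore has the same effect as before.
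\end{proof}

\section{Proof of Lemma \ref{le:trap}}\label{pf:trap}

Consider a word with all $\psi_i=0$, and put $r=\ell+t$. At $b=1$, the $t$-component of its field is
\[
g(r)=\sum_{i=1}^n\big[\gamma u_{i+1}(r)-u_i(r)\big]\sigma'(y_i+rw_i)\,w_i,\qquad u_i(r)=\sigma(y_i+rw_i)-\sigma(y_i),
\]
with $u_{n+1}=0$. We call $g$, or its expectation for a smoothed word, the \emph{profile}. It does not involve $\ell$, and $g(r)/r$ is bounded on $(0,\infty)$. Multiplying all $w_i$ by $\kappa>0$ changes it to $\kappa g(\kappa r)$.

Since $\sigma'$ is right-continuous, replacing each $w_i$ by a smooth distribution concentrated just to its right changes $g(r)$ arbitrarily little at any given $r>0$. Finitely many strict inequalities therefore survive smoothing.

\medskip\noindent\emph{A profile that pushes away from $\theta^\ast$.} As $\gamma>\gs$, some cycle of pairs, coming from points $(x_i,y_i)$, has $\sum_ip_i(\gamma q_{i+1}-q_i)>0$. Put $w_i=x_i-y_i$ and repeat the cycle $N$ times to form a word. Then $g(1)$ equals $N$ times this positive sum, up to one boundary term. So $g(1)>0$ for large $N$.

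After smoothing, $J(r):=g(r)/r$ is smooth on $(0,\infty)$, and its supremum $J^\ast$ is finite and positive.

\medskip\noindent\emph{A restoring profile that stiffens.} Take a bounded open interval on which $\sigma'$ is not constant, and let $\alpha>0$ be the infimum of $\sigma'$ there. In this interval choose $x$ with $\sigma'(x)>\alpha$, and then a point $y$, not a kink, with $\sigma'(y)^2<\alpha\sigma'(x)$.

The one-letter word with this $y$ and $w=x-y$ has profile $-rJ_0(r)$, where $J_0>0$ and
\[
J_0(1)\ge w^2\alpha\sigma'(x)>w^2\sigma'(y)^2=J_0(0+).
\]
Hence $J_0(r_1)<J_0(1)$ for some $r_1\in(0,1)$. We smooth this word too, keeping this inequality.

\medskip\noindent\emph{Balancing the two.} Choose $\kappa>0$ with $J(\kappa r_1)>J^\ast J_0(r_1)/J_0(1)$. The smooth function $Q(r)=J(\kappa r)/J_0(r)$ satisfies
\[
Q(r_1)>J^\ast/J_0(1)\ge\max\{Q(1),0\}.
\]
So there is $r_0\in(r_1,1)$ with $Q(r_0)>0$ and $Q'(r_0)<0$. The function
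\[
g_\ast(r):=rJ(\kappa r)-Q(r_0)\,rJ_0(r)=rJ_0(r)\big[Q(r)-Q(r_0)\big]
\]
is a positive combination of profiles of smoothed words. It has $g_\ast(r_0)=0$ and $g_\ast'(r_0)<0$.

Multiply all $w_i$ by $r_0/\ell$. This produces $G\in\mathcal C_0$ with $G^t(1,t)=(r_0/\ell)\,g_\ast\big(r_0(1+t/\ell)\big)$. It vanishes at $t=0$, and for large $\ell$ its derivative is negative on $[-2,2]$. \qed

\section{Proof of Lemma \ref{le:dense}}\label{pf:dense}

Let $\xi$ have a smooth, compactly supported density, concentrated enough that $\bar\sigma(x):=\E\sigma(x+\xi)$ is non-affine. The function $\bar\sigma$ is smooth and Lipschitz, so it is not a polynomial. Hence none of its derivatives vanishes identically.

Given $x,y\in\R$ and $\psi\in\R^m$, consider the random letter with $w=(x-y+\xi)/\ell$. At $\theta=(1,0,z)$, the mean and the mean square of $u_\phi$ are
\[
u(z)=\bar\sigma(x+\psi^\top z)-\sigma(y),\qquad v(z)=h_y(x+\psi^\top z),\qquad h_y(x):=\E\big(\sigma(x+\xi)-\sigma(y)\big)^2 .
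\]
In this appendix, gradients are taken in $z$. By \eqref{eq:smooth}, a word of two independent such letters has $z$-component $\gamma u_2\nabla u_1-\frac12\nabla v_1-\frac12\nabla v_2$.

Suppose that the cone is not dense. By the Hahn--Banach theorem, there is a nonzero continuous linear functional $\Lambda$ on $C^1(\B;\R^m)$ such that
\begin{equation}\label{eq:hb}
\gamma\Lambda(u_2\nabla u_1)\le\tfrac12\Lambda(\nabla v_1)+\tfrac12\Lambda(\nabla v_2)
\end{equation}
for all choices of the two letters. We show that $\Lambda=0$.

\medskip\noindent\emph{Step 1: $\Lambda(\nabla u_1)=0$.} Let $\Omega=\sup\sigma-\inf\sigma\in(0,\infty]$. With $\psi_2=0$, we have $\nabla v_2=0$, and $u_2$ can be any constant $\beta\in(-\Omega,\Omega)$. So
\begin{equation}\label{eq:const}
\gamma|\beta|\,|\Lambda(\nabla u_1)|\le\tfrac12\Lambda(\nabla v_1),\qquad|\beta|<\Omega .
\end{equation}
If $\Omega=\infty$, the claim follows.

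Suppose $\Omega<\infty$, and let $(x,y,\psi)$ describe the first letter. Since $\nabla u_1$ does not depend on $y$, we may take $\sigma(y)$ to be the midpoint of the range of $\sigma$. Then $h_y$ is bounded and tends to $\Omega^2/4$ at both $+\infty$ and $-\infty$. Let $\chi\ge0$ be smooth and compactly supported, with $\chi(0)=1$. Integration by parts gives
\[
\int\chi(x/L)\,\nabla v_1(z)\,dx=-\psi\int\chi'\big(s-\psi^\top z/L\big)\big[h_y(Ls)-\Omega^2/4\big]\,ds .
\]
By dominated convergence, the right side tends to zero in $C^1(\B)$ as $L\to\infty$. Hence $\int\chi(x/L)\Lambda(\nabla v_1)\,dx\to0$.

The function $x\mapsto\Lambda(\nabla v_1)$ is continuous, and it is nonnegative by \eqref{eq:const}. By Fatou's lemma it vanishes identically. The claim now follows from \eqref{eq:const}.

\medskip\noindent\emph{Step 2: $\Lambda$ annihilates gradients.} The map $\psi\mapsto\bar\sigma(x+\psi^\top\cdot)$ is smooth with values in $C^2(\B)$. Differentiating the identity of Step~1 at $\psi=0$ gives $\bar\sigma^{(|\alpha|)}(x)\,\Lambda(\nabla z^\alpha)=0$ for every multi-index $\alpha$ and every $x$. So $\Lambda$ annihilates the gradients of polynomials. By density, it annihilates the gradients of all smooth functions.

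\medskip\noindent\emph{Step 3: $\Lambda$ annihilates all fields.} The right side of \eqref{eq:hb} is now zero. Using the two letters in both orders gives $\Lambda(u_2\nabla u_1)\le0$ and $\Lambda(u_1\nabla u_2)\le0$. These two numbers add up to $\Lambda(\nabla(u_1u_2))=0$, so both vanish.

Differentiate $\Lambda(u_2\nabla u_1)=0$ at $\psi_1=\psi_2=0$, once in the $j$-th coordinate of $\psi_1$ and according to a multi-index $\alpha\ne0$ in $\psi_2$. For suitable $x_1$ and $x_2$, this gives $\Lambda(z^\alpha e_j)=0$, where $e_j$ is the $j$-th coordinate vector. The case $\alpha=0$ is covered by Step~2. Polynomial fields are dense in $C^1(\B;\R^m)$, so $\Lambda=0$, a contradiction. \qed

\section{Proof of Lemma \ref{le:disc}}\label{pf:disc}

It suffices to treat one smoothed word. For a positive combination, we concatenate suitable numbers of copies of the words obtained for its terms, approximating the required ratios by rationals.

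Let $\rho\in(0,1)$. Using equally weighted quantiles, couple each $w_i$ to a variable $\hat w_i$ such that $\Pr(|w_i-\hat w_i|>\rho)\le\rho$. The variable $\hat w_i$ takes finitely many values in the support of $w_i$, with rational probabilities, and the couplings are independent across $i$. Let $\hat\phi_i$ be the resulting letters.

Let $c$ be a common denominator of the probabilities of the realizations of $(\hat\phi_i)_i$. Concatenate these realizations, repeating each one $c$ times its probability. For this word, the left side of \eqref{eq:disc} is at most
\[
\sum_i\E\sup_{\|\theta'-\theta\|\le\rho}\big\|f(\theta';\hat\phi_i,\hat\phi_{i+1})-f(\theta;\phi_i,\phi_{i+1})\big\|,
\]
where the sum runs over the letters of the smoothed word. The integrands are bounded uniformly in $\theta\in\mathcal K$ and $\rho$.

By \eqref{eq:param}, the density of $\phi_i^\top\theta$ is bounded uniformly in $\theta\in\mathcal K$. So $\phi_i^\top\theta$ lies within distance $s$ of a kink with probability $O(s)$. Exclude this event, and also the event that $\hat w_i$ or $\hat w_{i+1}$ is off by more than $\rho$, which has probability at most $2\rho$. On what remains, the $i$-th integrand tends to zero uniformly as $\rho\to0$, because $\sigma'$ is uniformly continuous on bounded sets away from its kinks. Choosing first $s$ and then $\rho$ small proves \eqref{eq:disc}.

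The construction leaves the $\psi_i$ unchanged. If $\sigma$ is smooth, the same argument applies to the derivative of $f$ in $\theta$, which gives the $C^1$ statement. \qed

\end{document}
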